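# The Price of Batching in Distribution-Free Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Several active learning algorithms can receive their labels in batches of size $B$ at a cost that is roughly additive in $B$. We ask whether the same holds for the *best* distribution-free learner, allowing improper predictors and unlimited computation. The answer depends on how closely the learner must approach the best-in-class loss $L^*$.

For any bounded loss, a pool-based learner that uses $\Lambda$ labels and has expected loss at most $(1+\alpha)L^*+\epsilon$ on every distribution can be turned into a batch online learner. The new learner has expected loss at most $(1+2\alpha)L^*+4\epsilon$ and uses $O(\alpha^{-1}\Lambda\log^2(1/\epsilon)+B\log(1/\epsilon))$ labels, for $\alpha\le1$.

Our main result is that a polynomial dependence on $1/\alpha$ is unavoidable. We construct binary classes, accuracies and batch sizes for which the minimax batch label complexity exceeds $\epsilon^{-c}(\Lambda+B)$, where $\Lambda$ labels suffice sequentially on every distribution and $c>0$ is a small absolute constant. The optimal exponent remains open.

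## 1 Introduction

An active learner saves labels by choosing each request in light of earlier answers. Labeling services return answers in batches, which removes some of this freedom. Amin et al. [2020] showed that little is lost for online algorithms with a time-decreasing labeling rate, including IWAL, ORIWAL and DHM: their label complexity bounds grow by an additive $\tilde O(B)$. They left the pool-based setting for future work.

These results compare a batch algorithm with the bound for one sequential algorithm, and that bound may be far from optimal. The underlying question concerns the learning problem itself. If a class can be learned on every distribution with $\Lambda$ sequential labels, can it be learned with $\tilde O(\Lambda+B)$ labels in batches?

For one fixed marginal distribution, it is easy to make batching costly by letting each label point to the next useful example. Such examples do not answer the question. An adversary who chooses the distribution can remove or corrupt the pointers, and the sequential learner then suffers too. Our first result confirms this obstacle. Every distribution-free learner with loss $(1+\alpha)L^*+\epsilon$ can be made online and batched with label overhead $\tilde O(1/\alpha)$, at the cost of constant factors in $\alpha$ and $\epsilon$. Batching is therefore nearly free whenever a constant-factor approximation of $L^*$ is acceptable.

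Our second and main result is that the answer is nevertheless negative in agnostic learning. For certain artificial classes, every learner needs polynomially many rounds in $1/\epsilon$ to come within a small polynomial factor of the minimax label complexity. To our knowledge, this is the first polynomial separation between $\Lambda+B$ and the batch label complexity in distribution-free active learning.

Section 2 sets up the model, Section 3 gives the reduction, and Section 4 gives the separation. Supporting lemmas are proved in the appendix.

**Related Work:** Hanneke and Yang [2015] studied the distribution-free minimax label complexity, and Hanneke [2025] determined its leading agnostic term. Neither restricts the number of rounds. Gentile et al. [2022] obtained pool-based batch guarantees with an additive dependence on $B$ in well-specified models. Chen and Krause [2013] and Esfandiari et al. [2021] studied batching under adaptive submodularity. Sabato and Hess [2016] studied exact emulation of pool algorithms on streams, and Gelbhart and El-Yaniv [2019] related disagreement-based active learning to selective classification.

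Our reduction builds on the symmetrization and boosting argument of Kane et al. [2017], whose batch form appears in Ben-Eliezer et al. [2022]. That argument relies on inferred labels being correct. We handle agnostic noise by repeatedly deleting the points that the learner queries.

The separation uses pointer chasing [Nisan and Wigderson, 1993] inside a locally decodable code, as Canonne and Gur [2018] did for property testing. It also borrows cheat sheets [Aaronson et al., 2016], sparse hashing [Siegel, 2004], four-cycle counting [Chung et al., 1989], repeated label requests [Kääriäinen, 2006] and local list decoding [Sudan et al., 2001]. The new difficulty is that the sequential learner must succeed under every marginal and every noise pattern, while the lower bound must hold against improper learners.

## 2 Learning Framework

Let $H$ be a hypothesis set and $\ell$ a loss with values in $[0,1]$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ with marginal $\mu$, write $L(h)=\mathbb E[\ell(h(x),y)]$ and $L^*=\inf_{h\in H}L(h)$. We make the usual measurability assumptions.

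A *pool-based learner* sees the unlabeled parts of arbitrarily many i.i.d. examples and may request any of their labels. It has *budget* $\Lambda$ if it never requests more than $\Lambda$ labels. Its output $\hat h$ need not lie in $H$, and its computation is unrestricted.

A learner has *$r$ rounds* if it submits at most $r$ lists of requests, each chosen before any label in that list is seen. It has *batch size $B$* if every list but the last has $B$ requests and the last has at most $B$. An *online* learner with horizon $T$ sees $T$ examples in order and decides on arrival whether to request each label.

**Definition 1** *An $(\alpha,\epsilon)$-learner for $H$ satisfies $\mathbb E[L(\hat h)]\le(1+\alpha)L^*+\epsilon$ for every $\mathcal D$. We write $\Lambda_B(\alpha,\epsilon)$ for the least budget of a pool-based $(\alpha,\epsilon)$-learner with batch size $B$.*

## 3 Label Complexity: Upper Bound

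**Theorem 1** *Let $\alpha\in(0,1]$, $\epsilon\in(0,1/2]$ and $R=\lceil\log_2(1/\epsilon)\rceil$. Suppose $A$ is a pool-based $(\alpha,\epsilon)$-learner with budget $\Lambda\ge1$. For every $B\ge1$ there is an online $(2\alpha,4\epsilon)$-learner with batch size $B$, budget*

$$\Lambda'=6R^2\Lambda/\alpha+RB,$$

*and horizon $\lceil\Lambda'/\epsilon\rceil$.*

**Step 1: From a learner to a partial predictor**

Fix integers $t\ge1$ and $m\ge2t\Lambda$. The following procedure acts on a list of $m+1$ labeled examples.

**Algorithm 1** `Peel`

1. Draw $\tau$ uniformly from $[t]$ and set $V_1=[m+1]$.
2. For $s=1,\dots,\tau$, run $A$ with fresh randomness on i.i.d. uniform draws from the examples indexed by $V_s$. Let $\hat h_s$ be its output and $Q_s$ the set of indices whose labels it requests. Set $V_{s+1}=V_s\setminus Q_s$.
3. Return $\hat h_\tau$.

Given $m$ labeled examples, fix a uniformly random slot $j\in[m+1]$ and all the randomness of `Peel`. To define $g(x)$, insert $x$ in slot $j$ and run `Peel`. If the label in slot $j$ is ever requested, set $g(x)=\perp$. Otherwise set $g(x)=\hat h_\tau(x)$.

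**Lemma 1** *If the $m$ examples and $(x,y)$ are i.i.d. from any distribution, then $\mathbb P[g(x)=\perp]\le1/2$, and for every $h\in H$,*

$$\mathbb E[\ell(g(x),y)1_{g(x)\ne\perp}]\le(1+\alpha)\,\mathbb E[\ell(h(x),y)1_{g(x)\ne\perp}]+2L(h)/t+\epsilon .$$

*Proof.* The completed list is i.i.d. and independent of $j$. Imagine running all $t$ iterations on it. The predictor abstains exactly when $j\notin V_{\tau+1}$, which has probability at most $t\Lambda/(m+1)\le1/2$.

Let $e(V)$ be the total loss of $h$ on the indices in $V$. Condition on the list. Since losses are nonnegative, the guarantee for $A$ on the uniform distribution over $V_s$ gives

$$\mathbb E\sum_{i\in V_{s+1}}\ell(\hat h_s(x_i),y_i)\le(1+\alpha)\,\mathbb E[e(V_{s+1})+e(Q_s)]+\epsilon(m+1).$$

The sets $Q_s$ are disjoint, so $\sum_se(Q_s)\le e([m+1])$. Average over $s\in[t]$, divide by $m+1$, and take the expectation over the list. □

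**Step 2: Running on a stream**

*Proof of Theorem 1.* Set $t=\lceil2R/\alpha\rceil$, $m=B\lceil2t\Lambda/B\rceil$ and $U_1=\mathcal X$. In phase $r\in[R]$, request the next $m$ stream points that fall in $U_r$. Build $g_r$ from them and set $U_{r+1}=\{x\in U_r:g_r(x)=\perp\}$. The output follows $g_r$ on $U_r\setminus U_{r+1}$ and is arbitrary on whatever remains. The request rule changes only at batch boundaries, and at most $Rm\le\Lambda'$ labels are used.

First take an infinite stream, stopping if $\mu(U_r)=0$. Apply Lemma 1 to $\mathcal D$ conditioned on $U_r$, and multiply by $\mu(U_r)$. This gives $\mathbb E\mu(U_r)\le2^{1-r}$. Summing over $r$, the expected loss outside $U_{R+1}$ is at most

$$(1+\alpha)L(h)+2RL(h)/t+2\epsilon\le(1+2\alpha)L(h)+2\epsilon .$$

The set $U_{R+1}$ adds at most $2^{-R}\le\epsilon$.

Now stop at time $T=\lceil\Lambda'/\epsilon\rceil$. The probability $p_s$ that the infinite run requests its $s$th point is nonincreasing in $s$, and $\sum_sp_s\le Rm$. Stopping leaves an additional region of expected mass at most $p_{T+1}\le Rm/T\le\epsilon$ without a prediction. Taking the infimum over $h$ completes the proof. □

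## 4 Label Complexity: Lower Bound

From now on, labels are binary and the loss is zero-one. We call $L(\hat h)-L^*$ the excess error.

**Theorem 2** *There is an absolute constant $C$ such that, for every sufficiently large power of two $K$, there exist a finite set $\mathcal X$, a class $H\subseteq\{0,1\}^{\mathcal X}$, numbers $\alpha,\epsilon\in[K^{-C},1/K]$ and an integer $\Lambda$, with $|\mathcal X|,\log|H|,\Lambda\le K^C$, for which the following hold.*

*(a) There is an online $(\alpha,\epsilon)$-learner with batch size $1$, budget $\Lambda$ and horizon at most $K^C$. On every distribution, its excess error is at most $(\alpha L^*+\epsilon)/2$ with probability $1-e^{-\Omega(K)}$.*

*(b) For every pool-based learner with $K$ rounds and budget $K\Lambda$, there is a distribution with uniform marginal, deterministic labels and $L^*\le\epsilon/\alpha$ on which its expected excess error is at least $K\epsilon/3$. There is also such a distribution on which its excess error is at least $K\epsilon/2$ with probability $1-o(1)$.*

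A learner with batch size $\Lambda$ and budget $K\Lambda$ has at most $K$ rounds. This yields the following.

**Corollary 1** *There is an absolute $c>0$ such that the classes and accuracies of Theorem 2 satisfy, for $B=\Lambda$,*

$$\Lambda_B(2\alpha,4\epsilon)\ \ge\ \Lambda_B\!\left(\tfrac{K\alpha}{10},\tfrac{K\epsilon}{10}\right)\ \ge\ \max\{\alpha^{-c},\epsilon^{-c}\}\,\big(\Lambda_1(\alpha,\epsilon)+B\big).$$

Thus $1/\alpha$ in Theorem 1 cannot be replaced by a subpolynomial function, even with further logarithmic factors in $1/\epsilon$, $B$ and $|\mathcal X|$. The probability statements in Theorem 2 give the same separation in the usual PAC model over all distributions with $L^*\le\beta$, for $\beta=\epsilon/\alpha$. None of this contradicts Amin et al. [2020], whose benchmark is not the optimal learner.

### 4.1 The Hypothesis Class

The domain consists of many blocks, each with very few positive points. In the hard instance, one block has predictable positives and the rest are decoys. Recognizing the predictable block cheaply requires a key stored at the end of a chain of pointers. The pointers are encoded in the locations of the positive points themselves, so a distribution that makes them unreadable turns out to be easy for another reason.

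All asymptotics are as $K\to\infty$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(K)}$, and we take union bounds over $K^{O(1)}$ such events without comment. We use one result from coding theory.

**Fact 1 (Sudan et al. [2001])** *There is a constant $c_0$ with the following property. Given oracle access to $g:\mathbb F^v\to\mathbb F$, a degree $\Delta$ and $\phi>c_0\sqrt{\Delta/|\mathbb F|}$, a randomized procedure outputs a list of randomized oracle machines. Each polynomial of total degree at most $\Delta$ that agrees with $g$ on at least a $\phi$ fraction of inputs is, with probability at least $2/3$, computed with bounded error by one of the machines. The procedure and each machine run in time $\mathrm{poly}(v,\Delta,\log|\mathbb F|,1/\phi)$.*

**Parameters.** Set

$$P=K^{320},\quad\rho=K^{-327},\quad\gamma=\frac{\rho}{200P},\quad\delta=\frac{\gamma^4}{96},\quad\phi=\frac{\gamma\delta^2}{4}.$$

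Let $|\mathbb F|$ be the least power of $K$ with $\phi>c_0K/\sqrt{|\mathbb F|}$. We use Fact 1 with $\Delta=K^2$ and $v\le K$, reducing both failure probabilities to $2^{-K}$ by repetition. The list size and all query counts are then at most some $q_0=K^{O(1)}$ that does not depend on $v$. Let $q$ be the least power of $K$ above $\max\{|\mathbb F|,32KPq_0/\delta^4\}$, and set

$$u=K^2q^2P,\quad W=K^7u,\quad I=320KW,\quad J=K^3W/\rho^2,\quad m=(2u)^{10}.$$

Let $v$ be the least integer with $K^v\ge2KIJ$. It is bounded by an absolute constant.

In a bipartite graph, a *square* is an ordered pair of left vertices and an ordered pair of right vertices, repetitions allowed, such that all four cross pairs are edges.

**Lemma 2** *There is a bipartite graph with $m$ vertices per side, a nonempty edge set $E$ and coefficients $\lambda_e\in\mathbb F$ such that:*

*(i) it has at most $32(|E|/m)^4$ squares;*

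*(ii) for a uniform square $C$, the sum $\lambda(C)$ of its four coefficients takes each value with probability at most $2/|\mathbb F|$;*

*(iii) the incidence vectors of any $j\le u$ edges have rank at least $j/40$ over $\mathbb F_2$.*

A *position* is a pair $i=(a,e)\in\mathbb F^v\times E$. Let $n$ be the number of positions and $N=\lfloor n/W\rfloor$, so that $N\ge I$. Let $S$ be the least power of $K$ above $K^8PnN^3$, and set

$$M=PS,\quad Q=WS,\quad\alpha=\frac1{KN},\quad\epsilon=\frac\alpha M,\quad\Lambda=K^5NuS.$$

Every parameter above lies between $K^{-O(1)}$ and $K^{O(1)}$.

**Lemma 3** *There are vectors $c_i\in\mathbb F_2^I$, one per position and each of weight at most $K$, such that any $20W$ of them are linearly independent.*

**Tables.** A *table* has cells $(l,j)\in[K+1]\times[J]$. A cell with $l\le K$ holds a pointer in $[J]$. A cell with $l=K+1$ holds $I$ elements of $\mathbb F_2^{\log_2S}$. Put $j_1=1$ and let $j_{l+1}$ be the content of $(l,j_l)$. The *key* $\kappa$ is the content of $(K+1,j_{K+1})$.

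A table has at most $2KIJ\le K^v$ bits. Write them, padded with zeros, on a fixed grid of side $K$ in $\mathbb F^v$. Let $f$ be the interpolating polynomial with individual degrees below $K$. Its total degree is at most $K^2$, and each value $f(a)$ is an $\mathbb F_2$-linear function of the table.

**Words.** A *word* assigns to each position $i$ a pair $(\mathrm{pub}(i),\mathrm{sec}(i))\in\mathbb F_2^{\log_2P}\times\mathbb F_2^{\log_2S}$, called its public and secret parts. We identify a word with its graph, an $n$-element subset of the set $\Omega$ of all $nM$ triples $(i,\sigma,s)$.

Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\mathbb F_2^{\log_2P}$. To draw a *real word*, draw a uniform table and independent uniform masks $\zeta_{a,z}\in\mathbb F_2^{\log_2P}$ for all $a\in\mathbb F^v$ and all vertices $z$. For $i=(a,e)$, where $e$ has endpoints $e',e''$, set

$$\mathrm{pub}(i)=\zeta_{a,e'}+\zeta_{a,e''}+\pi(\lambda_ef(a)),\qquad\mathrm{sec}(i)=\sum_{j=1}^Ic_{ij}\kappa_j .$$

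A *decoy word* has its public part drawn in the same way, but has independent uniform secrets.

Call $X\subseteq\Omega$ *large* if $|X|\ge\rho nM$. A word $\theta$ is *typical* for $X$ if $|X|/(2M)\le|\theta\cap X|\le2|X|/M$. A *test* is a deterministic procedure that makes at most $Q$ membership queries to a word in at most $K$ rounds.

**Lemma 4** *There is a multiset $\Theta$ of $2^{Ku}$ real words such that:*

*(i) for every large $X$, fewer than $nM$ members of $\Theta$ are atypical for $X$;*

*(ii) uniformly over tests, the answers on a uniform member of $\Theta$ and on a random decoy word are within total variation distance $o(1)$.*

The domain is $\mathcal X=[N]\times\Omega$, and $\{b\}\times\Omega$ is *block $b$*. Identifying a classifier with the set it labels $1$, we define

$$H=\{\{b\}\times\theta:\ b\in[N],\ \theta\in\Theta\}.$$

### 4.2 Analysis

Let $\eta(x)=\mathbb P[y=1\mid x]$. The *gain* of $A\subseteq\mathcal X$ is $G(A)=\sum_{x\in A}\mu(x)(2\eta(x)-1)$, so that $L(A)=L(\emptyset)-G(A)$. We first prove part (b), then develop two tools, and finally combine them to prove part (a).

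**Step 1: Few rounds do not find the real block**

*Proof of Theorem 2(b).* Let $\mu$ be uniform. Label a uniformly chosen block $b^*$ by a uniform $\theta^*\in\Theta$, and label the other blocks by independent decoys. Then $L^*\le1/M=\epsilon/\alpha$, and $\{b^*\}\times\theta^*$ has gain $n/|\mathcal X|=K\epsilon$. The unlabeled data are independent of the labeling, so we count them among the learner's coins. The budget is $K\Lambda=NQ/K$.

Let $\hat h$ have $n_0$ points in block $b^*$ and $n_1$ points elsewhere. List the distinct points queried outside block $b^*$, followed by the remaining points of $\hat h$ outside that block. Condition on everything except the decoy secrets. Specifying the times of the first $j$ positive points in the list determines those points, and $j$ specified points are all positive with probability at most $S^{-j}$. Hence the first $t$ points contain at least $j$ positives with probability at most $\binom tjS^{-j}$, which is at most $2^{-j}$ when $j\ge6t/S$.

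Take $j=\lceil n/100+6t/S\rceil$ and a union bound over $t\le|\mathcal X|$. Since $K\Lambda/S\le n/K$, w.h.p. at most $(n+n_1)/50$ of the $n_1$ points are positive. In that case

$$|\mathcal X|\,G(\hat h)\le\min\{n_0,2n-n_0\}+0.04\,n-0.96\,n_1.\tag{1}$$

Let $\mathcal E_b$ be the event that $|\hat h|\le3n$ and $\hat h$ has at least $n/4$ points in block $b$. Under (1), a gain of at least $K\epsilon/2$ implies $\mathcal E_{b^*}$. Let $\mathcal O_b$ be the event that the learner makes more than $Q$ queries in block $b$.

Let $\mathbb P_0$ describe the experiment in which every block is a decoy. At most $12$ of the events $\mathcal E_b$ and at most $N/K$ of the events $\mathcal O_b$ can occur together. Therefore

$$\frac1N\sum_b\mathbb P_0[\mathcal E_b\cup\mathcal O_b]\le\frac{12}N+\frac1K .$$

Fix the coins and all blocks other than $b$, and stop the learner just before its $(Q+1)$st query in block $b$. The result is a test whose answers determine $\mathcal E_b\cup\mathcal O_b$. By Lemma 4(ii),

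$$\mathbb P[\mathcal E_b\mid b^*=b]\le\mathbb P_0[\mathcal E_b\cup\mathcal O_b]+o(1).$$

So the excess error is at least $K\epsilon/2$ with probability $1-o(1)$. By (1), it is at least $-0.04K\epsilon$ except with probability $e^{-\Omega(K)}=o(\epsilon)$, so its expectation is at least $K\epsilon/3$. Averaging over labelings gives both claims. □

**Step 2: Local decoding and greedy search**

The first tool recovers a table from a sparse and contaminated set of public symbols. For a set $Y$ of pairs $(i,\sigma)$, one *read* reveals all pairs of $Y$ at a chosen position.

**Lemma 5** *Using at most $q$ reads of $Y$, a randomized procedure implicitly defines at most $q$ tables, each bit of which can be computed with at most $q$ reads. If a real word satisfies*

$$|\{i:(i,\mathrm{pub}(i))\in Y\}|-|Y|/P\ge\rho n/100,\tag{2}$$

*then w.h.p. its table is among them.*

Now fix an arbitrary distribution. To *probe* a point $x$, request labels at $K$ fresh occurrences of $x$. Call $x$ *marked* if at least a quarter of them are $1$. For a marked point, request $K^3/\alpha^2$ further labels and form the empirical estimate $\hat g(x)$ of $2\eta(x)-1$. Call $x$ *good* if it is marked and $\hat g(x)\ge2\alpha/K$.

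Results of probes are stored, so we may regard them as drawn in advance. By Hoeffding's inequality, w.h.p. every marked point has $\eta\ge1/8$, every unmarked point has $\eta\le3/8$, and every estimate is accurate to $\alpha/K$. We condition on this event. Let $\Gamma(A)$ be the gain of the good points of $A$. Good points have positive gain, so $\Gamma$ is a nonnegative measure.

Given $\beta\in[1/M,1]$, put $\xi=\alpha\beta/K$. Using $K^{O(1)}$ unlabeled examples, estimate every mass to within $\xi/(20n)$, and group dyadically the points whose estimate is at least $\xi/(2n)$. W.h.p. this gives $O(\log K)$ disjoint *levels* that cover all points of mass at least $\xi/n$. The masses in each level lie in $[w,4w]$ for a known $w\ge\xi/(4n)$.

**Algorithm 2** `Search`$(X',\mathcal A)$, for a subset $X'$ of a level and a nonempty family $\mathcal A$ of subsets of $X'$

Set $Z=\emptyset$ and $t=K+\ln|\mathcal A|$. Repeat $\lceil64\ln(1/\xi)\rceil=O(\log K)$ times:

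1. Sample each point of $X'$ independently with probability $\min\{1,tw/\xi\}$, and probe the sample.
2. Choose $A\in\mathcal A$ maximizing the sum of $\hat g$ over the sampled good points of $A\setminus Z$.
3. Probe all of $A$ and add it to $Z$.

**Lemma 6** *W.h.p., `Search` ends with $\Gamma(Z)\ge\max_{A\in\mathcal A}\Gamma(A)-33\xi$. Moreover, each sample has $O(K+t\mu(X')/\xi)$ points, of which $O(K+t\nu/\xi)$ are marked, where $\nu$ is the marked mass of $X'$.*

**Step 3: A sequential learner for every distribution**

For a level $X$, let $X_b$ be its part in block $b$, viewed as a subset of $\Omega$ when convenient. For every $\beta\in\{1/M,2/M,4/M,\dots,1\}$ and every level $X$ for that $\beta$, the learner performs three runs. A run with an empty family is skipped.

* **Run 1 (small or atypical).** Call `Search` on $X$. The family consists of each $X_b$ that is not large and, for each large $X_b$, the sets $\theta\cap X_b$ with $\theta\in\Theta$ atypical for $X_b$.
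* **Run 2 (crowded).** Probe $KS$ independent uniform points of each large $X_b$. Call $X_b$ *crowded* if at least $K/200$ of these draws are marked. Call `Search` on the union $X'$ of the crowded parts, with the family of all sets $\theta\cap X_b$ for $\theta\in\Theta$ and crowded $X_b$.
* **Run 3 (decodable).** For each large $X_b$, apply Lemma 5 to $Y_b=\{(i,\sigma):\text{some }(i,\sigma,s)\in X_b\text{ is marked}\}$. Each resulting table has a key $\kappa$, which defines the set $\{(i,\sigma,s)\in X_b:s=\sum_jc_{ij}\kappa_j\}$. Call `Search` on $X$ with the family of these sets, computing table bits only when needed.

A run is aborted if it would exceed $K^{4.5}NuS$ labels. The output $\hat h$ is the set of all probed good points.

*Proof of Theorem 2(a).* There are $O(\log^2K)$ runs, so the budget is at most $\Lambda$. W.h.p. every probed point has mass $K^{-O(1)}$, so all requests can be served by waiting on a stream of length $K^{O(1)}$.

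Let $h^*=\{b^*\}\times\theta^*$ be optimal. Consider a guess with $L^*\le\beta\le2\max\{L^*,1/M\}$. The other guesses can only increase the gain of the output. Fix a level $X$ with $G(h^*\cap X)>0$. We claim that w.h.p. one of its runs finishes with

$$\Gamma(Z)\ge\Gamma(h^*\cap X)-33\xi.\tag{3}$$

Marked points outside $h^*$ have total mass at most $8\beta$. So $X$ has at most $n+8\beta/w=O(K^2Nn)$ marked points, and their extra labels number $O(K^7N^3n)\le S$ in total. By Lemma 6, it therefore suffices to find a run whose family contains a superset of $h^*\cap X$ and that uses $O(K^3NuS)$ probes in its setup and in each iteration. We will use $\beta/\xi=K^2N$ and $1/\xi\le K^2NM$.

*Case 1: $X_{b^*}$ is not large, or $\theta^*$ is atypical for it.* The family of Run 1 contains a superset of $h^*\cap X$. By Lemma 4(i), $t\le2K$, so a sample costs $O(K^3NM)=O(K^3NuS)$ probes. The chosen set has at most $\max\{\rho nM,n\}\le2NuS$ points.

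In the remaining cases, $X_{b^*}$ is large and $\theta^*$ is typical for it. Then $\mu(h^*\cap X)\le8w|X_{b^*}|/M\le8\beta$, so the marked mass of $X$ is at most $16\beta$. By Chernoff bounds, w.h.p. each crowded part has marked fraction at least $1/(400S)$, and every other large part has marked fraction at most $1/(100S)$.

*Case 2: $X_{b^*}$ is crowded.* The family of Run 2 contains $h^*\cap X$. We have $\mu(X')\le1600S\cdot16\beta$ and $t\le2Ku$. A sample thus costs $O(KuS\beta/\xi)=O(K^3NuS)$ probes. The setup costs at most $KNS$ probes, and the chosen set has at most $n$ points.

*Case 3: $X_{b^*}$ is not crowded.* A marked point has gain at most $4w$, and an unmarked point has gain at most $-w/4$. Since $G(h^*\cap X)>0$, at least a $1/17$ fraction of $h^*\cap X$ is marked. Put $d=|X_{b^*}|/M\ge\rho n$. Then $Y_{b^*}$ contains at least $d/34$ pairs $(i,\mathrm{pub}(i))$ of $\theta^*$, while $|Y_{b^*}|\le Pd/100$. So (2) holds, and w.h.p. the family of Run 3 contains a superset of $h^*\cap X$.

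It remains to count the probes in Run 3. A read costs at most $M$ probes, so the setup costs at most $NqM$. As $t\le2K$, a sample has $O(K^3NM)$ points, of which only $O(K^3N)$ are marked. Each sampled good point must be checked against at most $q$ sets from its own block. One check follows $K$ pointers and looks up at most $K$ entries of the key, so it uses at most $2K^2$ table bits. The checks therefore cost

$$O(K^3N\cdot q\cdot K^2\cdot qM)=O(K^3NuS)$$

probes. Finally, computing the whole key of the chosen set and probing that set costs at most $(K^2+KI)qM+nP=O(NuS)$, because $I\le N$. This proves (3).

We now sum over levels. The points of $h^*$ outside all levels contribute at most $\xi$ to $G(h^*)$. A point that has positive gain but is not good satisfies $0<2\eta-1\le3\alpha/K$. Every classifier errs on such a point with probability at least $1/3$, so these points have total mass at most $3\beta$ and total gain at most $9\xi$. Hence, w.h.p.,

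$$L(\hat h)-L^*=G(h^*)-G(\hat h)\le O(\xi\log K)\le\alpha\beta/4\le(\alpha L^*+\epsilon)/2 .$$

The failure probability is below $\epsilon/2$, which gives the bound in expectation. □

## 5 Conclusion

For improper distribution-free learning with loss $(1+\alpha)L^*+\epsilon$, the worst-case label overhead of batching lies between $\alpha^{-c}$ and $\tilde O(\alpha^{-1})$, allowing constant-factor changes in $\alpha$ and $\epsilon$. The additive picture thus extends, up to logarithms, to all constant-factor agnostic learners, and it fails for optimal learners with small excess error. We have not determined the exponent, and our construction makes no attempt to optimize it. It also remains open whether a natural class exhibits the separation.

# A Construction of the Class

## A.1 The Graph and the Hash Vectors

*Proof of Lemma 2.* Include each edge independently with probability $p=m^{-1/5}$. With probability $1-o(1)$, $|E|\ge pm^2/2$. At most $2m^3$ squares repeat a vertex, so the expected number of squares is $(1+o(1))p^4m^4$. By Markov's inequality, there are at most $2p^4m^4$ squares with probability at least $0.4$. Together these events give (i).

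For $k\le m^{1/10}$, the probability that some $k$ vertices span at least $20k$ edges is at most

$$(2m)^k\binom{k^2}{20k}p^{20k}\le(2m)^k(kp)^{20k}\le(2/m)^k .$$

These bounds sum to $o(1)$. Any $j\le u$ edges touch at most $2u=m^{1/10}$ vertices, and hence at least $j/20$ vertices. Their rank is at least half the number of vertices touched, which gives (iii).

Fix a graph with these properties. If $A$ is its bipartite adjacency matrix, the number of squares is $\mathrm{tr}((AA^\top)^2)\ge(|E|/m)^4\ge m^{16/5}/16$. Squares with a repeated vertex therefore form a fraction at most $32m^{-1/5}=o(1/|\mathbb F|)$. Choose the $\lambda_e$ independently and uniformly. Their sums over distinct four-cycles are uniform and pairwise independent, and each four-cycle gives exactly four squares. By Chebyshev's inequality and a union bound over $\mathbb F$, with probability $1-o(1)$ no value is taken by more than a $1.5/|\mathbb F|$ fraction of the cycles. This gives (ii). □

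*Proof of Lemma 3.* Let each $c_i$ be a sum of $K$ independent uniform standard basis vectors. If $j\le20W$ of the $c_i$ sum to zero, then at least half of their $jK$ draws repeat an earlier draw. This has probability at most $2^{jK}(jK/I)^{jK/2}\le2^{-jK}$. The union bound is $\sum_{j\ge1}(n2^{-K})^j<1$. □

In particular, a uniform key produces uniform, $20W$-wise independent secrets.

## A.2 Real and Decoy Words

We may assume that queries are never repeated. A *hit* is a query answered positively.

**Lemma 7** *Uniformly over tests, a random decoy word produces at least $u$ hits with probability $o(1)$, and the answers on random real and decoy words are within total variation distance $o(1)$.*

*Proof.* **Hits.** Specifying the times of the first $u$ hits determines the $u$ points hit, which must lie at distinct positions. Condition on the table. By Lemma 2(iii), applied for each $a$, the public parts of these points impose linear constraints of rank at least $u/40$ on the masks. So a decoy produces at least $u$ hits with probability at most

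$$\binom QuS^{-u}P^{-u/40}\le(e/K)^u=o(1).$$

For the second claim, define a *hybrid word* like a real word, except that its secrets are computed from an independent uniform key $\kappa'$. Call a pair $(i,s)$ a *match* if some $(i,\sigma,s)$ is queried and $\mathrm{sec}(i)=s$. Order the queries within each round, and stop the test at its $10W$th distinct match. On a decoy this happens with probability at most $\binom Q{10W}S^{-10W}\le(e/10)^{10W}$. It therefore suffices to compare the stopped answer sequences, together with the indicator of stopping.

**Decoy versus hybrid.** Fix the public part, which is independent of the secrets in both experiments. The test can be simulated by at most $Q$ distinct questions of the form "is $\mathrm{sec}(i)=s$?". An outcome is determined by the set $D$ of times at which the answer is yes, where $|D|\le10W$. It is the event that $|D|$ specified equalities hold and at most $Q$ others fail.

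By the Bonferroni inequalities, the probability of this event lies between the inclusion–exclusion sums truncated at orders $10W-1$ and $10W$. Each term involves at most $20W$ secrets, so these sums are the same in both experiments. They differ from each other by at most $\binom Q{10W}S^{-|D|-10W}$. Summing over $D$ bounds the distance by

$$(1+1/S)^Q(e/10)^{10W}\le e^W(e/10)^{10W}=o(1).$$

**Hybrid versus real.** Work in the hybrid experiment, and reveal the masks and $\kappa'$ at the start. The matches of a round are then known as soon as its queries are chosen, and only a match requires a value of $f$. The stopped test can thus be simulated with $K$ rounds containing at most $10W\log_2|\mathbb F|$ linear queries to the table bits. After round $l$, also reveal the content $j_{l+1}$ of cell $(l,j_l)$.

Let $V_l$ be the span of all linear functionals revealed through round $l$, with $V_0=\{0\}$. Then $\dim V_l\le KW$. Given the view so far, the table is uniform subject to the values of $V_l$. Call a cell *free for $V_l$* if no nonzero element of $V_l$ is supported on that cell. The content of a free cell is conditionally uniform. At most $\dim V_l$ cells are not free, because nonzero functionals supported on distinct cells are independent.

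Suppose $(l,j_l)$ is free for $V_{l-1}$, as is true for $l=1$. The view before round $l$ determines $V_l$ and leaves $j_{l+1}$ uniform. So $(l+1,j_{l+1})$ is free for $V_l$ except with probability $KW/J$. By induction, the key cell is free for $V_K$ except with probability $K^2W/J=o(1)$.

On every final view in which the key cell is free,

$$\mathbb P[\kappa=\kappa'\mid\text{view}]=S^{-I}=\mathbb P[\kappa=\kappa'].$$

The real experiment is the hybrid experiment conditioned on $\kappa=\kappa'$. By Bayes' rule, each such view has the same probability in both experiments, so their distance is $o(1)$. □

## A.3 Choosing the Words

*Proof of Lemma 4.* Draw the $2^{Ku}$ real words independently.

(i) Fix a large $X$ and put $d=|X|/M\ge\rho n$. For a random real word, let

$$\Xi=\sum_i\frac{|\{\sigma:(i,\sigma,\mathrm{sec}(i))\in X\}|}P .$$

This is a sum of $n$ variables in $[0,1]$ that are $20W$-wise independent, and its mean is $d$. For $k=4Ku\le20W$, its $k$th central moment equals that of a fully independent sum, and so is at most $(nk)^{k/2}$. Since $\rho^2n\ge K^3W$,

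$$\mathbb P[|\Xi-d|>\rho n/4]\le\left(\frac{16k}{\rho^2n}\right)^{k/2}\le2^{-4Ku}.$$

Given the table, $|\theta\cap X|$ has mean $\Xi$ and is a sum of $|\mathbb F|^v$ independent variables in $[0,|E|]$, one for each $a$. By Hoeffding's inequality, it differs from $\Xi$ by more than $\rho n/4$ with probability at most $2\exp(-\rho^2|\mathbb F|^v/8)\le2\exp(-K^3W/8)$.

A word is therefore atypical with probability at most $2^{-2Ku}$. The probability that at least $nM$ members of $\Theta$ are atypical is at most $2^{-KunM}$. A union bound over at most $2^{nM}$ sets $X$ shows that (i) holds with probability $1-o(1)$.

(ii) Stop each test at its $u$th hit. There are at most $(Q+1)^{u+1}$ possible partial answer sequences. A stopped test, together with an acceptance rule, assigns a query or a decision to each of them. So there are at most $(nM+2)^{(Q+1)^{u+1}}=\exp(K^{O(u)})$ such pairs.

For each pair, the fraction of $\Theta$ accepted is within $1/K$ of the acceptance probability of a random real word, except with probability $2\exp(-2\cdot2^{Ku}/K^2)$. With probability $1-o(1)$, this holds for all pairs at once. By Lemma 7, the stopped answers on $\Theta$ are then within $o(1)$ of those on a decoy. On a decoy the test stops with probability $o(1)$, so the same bound holds for the full answers. □

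# B Tools for the Sequential Learner

## B.1 Local Decoding

*Proof of Lemma 5.* For a nontrivial character $\chi$ of $\mathbb F_2^{\log_2P}$, let

$$y_\chi(i)=\frac1P\sum_{\sigma:(i,\sigma)\in Y}\chi(\sigma)\in[-1,1].$$

The map $\psi=\chi\circ\pi$ is a nontrivial additive character of $\mathbb F$. For $a\in\mathbb F^v$ and $z\in\mathbb F$, define

$$\Phi_{\chi,a}(z)=\mathbb E_C\Big[\psi(\lambda(C)z)\prod_{e\in C}y_\chi(a,e)\Big],$$

where $C$ is a uniform square and its four edges are counted with multiplicity. By Lemma 2(ii), the Fourier coefficients of $\Phi_{\chi,a}$ have absolute value at most $2/|\mathbb F|$. Parseval's identity gives $\sum_z\Phi_{\chi,a}(z)^2\le4$.

*The procedure.* For each $a$, fix $\lceil K/\delta^2\rceil$ independent uniform squares. W.h.p. their empirical averages estimate all values $\Phi_{\chi,a}(z)$ to within $\delta$. Let $\mathcal L_\chi(a)$ list the values $z$ whose estimate is at least $2\delta$, truncated to length at most $4/\delta^2$. By the Parseval bound, w.h.p. no truncation occurs.

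Let $g_{\chi,j}(a)$ be the $j$th entry of $\mathcal L_\chi(a)$, or $0$ if there is none. One evaluation costs at most $8K/\delta^2$ reads. Apply Fact 1 to each of the at most $4P/\delta^2$ functions $g_{\chi,j}$. Each resulting machine, with its coins fixed separately for each grid point, defines a table, where any output other than $1$ is read as $0$. The choice of $q$ gives the stated bounds on the number of tables and reads.

*Correctness.* By orthogonality of characters, the left side of (2) equals $\sum_{\chi\ne1}\sum_iy_\chi(i)\chi(\mathrm{pub}(i))$. So for some $\chi$, the average of $y_\chi(i)\chi(\mathrm{pub}(i))$ over positions is at least $2\gamma$. For at least a $\gamma$ fraction of the points $a$, its average over $e\in E$ is then at least $\gamma$.

Fix such an $a$. Let $A$ be the $m\times m$ matrix with entry $y_\chi(a,e)\psi(\lambda_ef(a))$ at each edge $e$ and zero elsewhere. The masks contribute only row and column signs, so $\|A\|_{\mathrm{op}}\ge\gamma|E|/m$. By Lemma 2(i),

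$$\Phi_{\chi,a}(f(a))=\frac{\mathrm{tr}((AA^\top)^2)}{\#\text{squares}}\ge\frac{\gamma^4}{32}=3\delta .$$

Thus w.h.p. $f(a)\in\mathcal L_\chi(a)$ for at least a $\gamma$ fraction of all $a$. Some $g_{\chi,j}$ then agrees with $f$ on at least a $\gamma\delta^2/4=\phi$ fraction of inputs. By Fact 1 and a union bound over the grid, w.h.p. one of the tables is correct. □

## B.2 Greedy Search

*Proof of Lemma 6.* The sample sizes follow from Chernoff bounds, since every point of the level has mass at least $w$.

Fix an iteration and let $p=\min\{1,tw/\xi\}$. Let $U(A)$ be the sum of $w\hat g(x)$ over the good points of $A\setminus Z$. Then $U(A)/2\le\Gamma(A\setminus Z)\le8U(A)$. The algorithm maximizes the unbiased estimate $\hat U(A)$, which sums $w\hat g(x)/p$ over the sampled good points of $A\setminus Z$.

If $p=1$, this estimate is exact. Otherwise it is a sum of independent terms in $[0,\xi/t]$, and exponential moment bounds give

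$$U(A)/2-\xi\le\hat U(A)\le2U(A)+\xi$$

except with probability $2e^{-t}$. W.h.p. this holds for all $A\in\mathcal A$.

Let $A^\circ$ maximize $\Gamma$ over $\mathcal A$. The chosen set satisfies $U(A)\ge U(A^\circ)/4-\xi$, and so

$$\Gamma(A\setminus Z)\ge\frac{\Gamma(A^\circ\setminus Z)}{64}-\frac\xi2\ge\frac{\Gamma(A^\circ)-\Gamma(Z)}{64}-\frac\xi2 .$$

The gap $\Gamma(A^\circ)-\Gamma(Z)$ is initially at most $1$. After each iteration it is at most $63/64$ times its previous value, plus $\xi/2$. After $\lceil64\ln(1/\xi)\rceil$ iterations it is at most $33\xi$. □
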